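# Transferring Stability Margins to Time-Varying Bases in Symbiotic Control: A Bandwidth Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain and delay margins of symbiotic control have been computed for a constant basis function, which makes the closed loop time-invariant. We ask what they become when the basis varies with time. We treat single-input systems without leakage, under the usual gain condition of the framework. The worst case is taken over all exogenous unit-norm bases, of any dimension, with spectrum in $[-\Omega,\Omega]$. A sharp integral quadratic constraint gives a stability test that needs neither slow adaptation nor persistent excitation. The constant-basis margins are recovered as $\Omega\to0$, although no finite set of positive derivative bounds on the basis guarantees a positive delay margin. Uniformly rotating bases give the exact worst-case delay margin in three regimes: for all large $\Omega$; for all small $\Omega$ under a crossover condition; and for every $\Omega$ when adaptation is fast and the filter and tracking-error gains are small. A large low-pass filter gain destroys this property. In the limit of fast adaptation, rotating bases overstate the margin by a factor whose supremum over filter gains and bandwidths is exactly four.

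## I. Introduction

Symbiotic control combines a fixed-gain law with an adaptive law that learns the weights of a set of basis functions [2]. Yildirim, Yucelen, and Hrynuk [1] add a low-pass filter to the fixed-gain law and show numerically that it improves the gain and delay margins. They compute these margins for the exogenous disturbance problem, where the basis is the constant 1. They regard this setting as no loss of generality because the same filter can be used with any basis. This leaves open whether the margins also carry over, and which basis is the worst when they do not.

It is classical that high-frequency regressors can destabilize an adaptive loop whose error path is not positive real [3]. Averaging theory gives stability when the regressor is concentrated at frequencies where that path has positive real part, but it assumes slow adaptation and persistent excitation [4]–[6]. Small-gain analyses of filtered-error algorithms avoid averaging but do not use a band limit [7]. Delay margins are also known for adaptive laws with projection [8], [9]. Finally, for the rotating basis $(\cos\nu t,\sin\nu t)$, the adaptive law is equivalent to the time-invariant filter $s/(s^2+\nu^2)$ [10], [11]. The classical margins of that loop bound the worst-case margin from above.

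We prove matching lower bounds and identify a regime in which they fail. The setting is the single-input loop of [1], with its gain condition and zero leakage. The basis is a prescribed function of time with unit norm and bandwidth $\Omega$. It need not be periodic or persistently exciting. State-dependent bases are not covered.

- Theorem 1 gives a frequency-domain test for stability with all such bases.
- Theorem 2 recovers the margins of [1] as $\Omega\to0$ and shows that derivative bounds cannot replace the band limit. Under a crossover condition, rotations are exactly the worst case for small $\Omega$.
- Theorem 3 shows that rotations are exactly the worst case for large $\Omega$, where the margin is asymptotic to $\kappa/\Omega^2$ with $\kappa$ explicit. The same exactness holds for every $\Omega$ under fast adaptation and a condition that limits the filter gain.
- Theorem 4 shows that some such condition is necessary. It finds the sharp factor, four, by which rotations can overstate the margin under fast adaptation.

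The stability argument follows the homotopy method for integral quadratic constraints [12] and mixes gain and passivity information across frequencies, as in [13]. The new ingredient is Lemma 1, which we derive from an inequality of Duffin and Schaeffer [14]. To the best of our knowledge, exact worst-case margins over band-limited regressors have not been obtained before outside the slow-adaptation limit.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The space $H^1$ consists of the $L^2$ functions with derivative in $L^2$. A hat denotes the unitary Fourier transform. The letters $c$ and $C$ denote positive constants that may change between lines.

Consider the single-input architecture of [1], with a gain $k>0$ and a delay $\tau\ge0$ at the plant input. We replace its disturbance estimate by $a=\sigma^{\rm T}(t)\theta$, with the gradient update used for basis functions in [2]. For a given $\sigma$ the loop is linear, so we set the reference and the disturbance to zero:

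$$
\begin{aligned}
\dot x&=A_{\rm n}x+Bw,& w&=K_1x+k\,u(t-\tau),\\
\dot u_{\rm f}&=-\alpha w-\alpha\epsilon_1(u_{\rm f}-u_{\rm fl}),& u&=-K_1x+u_{\rm f}-a,\\
\dot u_{\rm fl}&=-\epsilon_2(u_{\rm fl}-u_{\rm f}),& y&=\beta_3^{-1}(\beta_1B^{\rm T}Px-\alpha\beta_2u_{\rm f}),
\end{aligned}\tag{1}
$$

$$
\dot\theta=\sigma(t)\,y,\qquad a=\sigma^{\rm T}(t)\,\theta.\tag{2}
$$

Here $B\ne0$, the matrix $A_{\rm n}=A-BK_1$ is Hurwitz, and $A_{\rm n}^{\rm T}P+PA_{\rm n}+R=0$ with $R>0$. The parameters satisfy $\alpha,\beta_2,\beta_3,\epsilon_2>0$ and $\beta_1,\epsilon_1\ge0$. The choice $\sigma\equiv1$ gives the loop analyzed in [1], and $\epsilon_1=0$ gives the standard unfiltered law. Small $\beta_3$ means fast adaptation. Throughout, we assume

$$
2\alpha\beta_2>\beta_1B^{\rm T}PR^{-1}PB,\tag{3}
$$

which for $\beta_1>0$ is the hypothesis of [1, Theorem 2]. We write $\xi=(x,u_{\rm f},u_{\rm fl})$.

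Define

$$
F=\frac{\alpha(s+\epsilon_2)}{s(s+\epsilon_2+\alpha\epsilon_1)},\qquad
S=1-K_1(sI-A_{\rm n})^{-1}B,\qquad
Q=\frac{\beta_1B^{\rm T}P(sI-A_{\rm n})^{-1}B+\alpha\beta_2F}{\beta_3}.
$$

Then (1) gives $u_{\rm f}=-Fw$, $y=Qw$, and

$$
a=-Z(s)y,\qquad Z=\frac{1+F+(k^{-1}e^{s\tau}-1)S}{Q}.\tag{4}
$$

We use three properties of this representation.

- The function $F$ is positive real with no zero in $\operatorname{Re}s\ge0$, and $B^{\rm T}P(sI-A_{\rm n})^{-1}B$ has positive real part there. Hence $Q$ has no zero in $\operatorname{Re}s\ge0$. It has a simple pole at $0$, and $Q\sim m/s$ at infinity, where
$$m=(\alpha^2\beta_2+\beta_1B^{\rm T}PB)/\beta_3.$$
Thus $Z$ is analytic in $\operatorname{Re}s\ge0$, $Z(0)=\beta_3/(\alpha\beta_2)$, and $|Z(j\omega)|\sim|\omega|/(km)$. The state $\xi$ is obtained from $y$ through stable proper filters.

- For $k=1$, the function $\zeta=mZ$ does not depend on $\beta_3$. It has the form
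$$
\zeta=\zeta_0+(e^{s\tau}-1)\zeta_1,\qquad \zeta_0=s+\kappa+O(1/s),\qquad \zeta_1=s+O(1),\tag{5}
$$
with $\zeta_0,\zeta_1$ rational. Expanding at infinity and using $B^{\rm T}PA_{\rm n}B=-B^{\rm T}RB/2$ gives
$$
\kappa=\alpha+\frac{\alpha^3\beta_2\epsilon_1+\beta_1B^{\rm T}RB/2}{\alpha^2\beta_2+\beta_1B^{\rm T}PB}.\tag{6}
$$

- For $(k,\tau)=(1,0)$, let $V=\beta_1x^{\rm T}Px+\beta_2u_{\rm f}^2+\alpha\beta_2\epsilon_1\epsilon_2^{-1}u_{\rm fl}^2$. As in [1],
$$
\dot V=-\beta_1x^{\rm T}Rx+2\beta_1x^{\rm T}PBu_{\rm f}-2\alpha\beta_2u_{\rm f}^2-2\alpha\beta_2\epsilon_1(u_{\rm f}-u_{\rm fl})^2-2\beta_3ay.\tag{7}
$$
By (3), $\dot V\le-cy^2-2\beta_3ay$. Averaging over one period of a sinusoidal solution of (1) gives
$$
\eta\triangleq\kappa^{-1}\inf_\omega\operatorname{Re}\zeta_0(j\omega)\in(0,1].\tag{8}
$$

Let $\mathcal S_\Omega$ be the set of continuous $\sigma:\mathbb R\to\mathbb R^q$, for any $q$, such that $|\sigma(t)|\equiv1$ and the distributional Fourier transform of $\sigma$ is supported in $[-\Omega,\Omega]$. We call the loop *stable* if every solution is bounded and $(\xi,a)\to0$. The worst-case delay margin is

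$$
\tau^\star(\Omega)=\inf\{\tau\ge0:\text{ the loop with }k=1\text{ is not stable for some }\sigma\in\mathcal S_\Omega\}.
$$

For the rotation $\sigma=(\cos\nu t,\sin\nu t)$, (2) gives $a=s(s^2+\nu^2)^{-1}y$. The loop then has an undamped oscillation at frequency $\omega>0$ exactly when

$$
N_\nu(\omega)\triangleq\frac{(\omega^2-\nu^2)Z(j\omega)}{j\omega}-1\tag{9}
$$

vanishes. Let $\tau_{\rm rot}(\Omega)$ be the infimum of the delays at which this happens for $k=1$ and some $\nu\in[0,\Omega]$. Then

$$
\tau^\star(\Omega)\le\tau_{\rm rot}(\Omega)\le\tau_0\triangleq\tau_{\rm rot}(0),
$$

where $\tau_0$ is the delay margin computed in [1].

Each component of $\sigma\in\mathcal S_\Omega$ extends to an entire function of exponential type at most $\Omega$. We use two classical inequalities [14], [15]. If $f$ is entire of exponential type at most $\Omega$, and is real with $|f|\le1$ on $\mathbb R$, then

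$$
|f'(t)|\le\Omega,\qquad |f(t+jv)|\le\cosh\Omega v\qquad(t,v\in\mathbb R).\tag{10}
$$

**Remark 1.** For $\beta_1=0$ we have $\zeta_0=s+\alpha+\alpha\epsilon_1s/(s+\epsilon_2)$, so $\kappa=\alpha(1+\epsilon_1)$ and $\eta=1/(1+\epsilon_1)$. Both quantities are continuous in $\beta_1$. The filter therefore raises $\operatorname{Re}\zeta_0$ at high frequencies and leaves it unchanged at zero frequency. This imbalance is the source of the instability in Theorem 4.

## III. A Bandwidth Approach to Symbiotic Control

We begin with a constraint satisfied by the adaptive law alone. For $\omega_1>\Omega>0$, let

$$
\rho=\omega^2+\Omega^2,\qquad J=\frac{j\omega}{\rho},\qquad
p^\star=\frac{\rho\,(\omega^2-\Omega^2)^2}{4\omega^2\Omega^4}\mathbf 1_{|\omega|\ge\omega_1},\qquad
\chi=\mathbf 1_{|\omega|\ge\omega_1-2\Omega}.
$$

**Lemma 1.** Let $\sigma\in\mathcal S_\Omega$, and let $p$ be a bounded measurable function with $0\le p\le p^\star$. Suppose that $\theta\in H^1(\mathbb R)$ and $y,h\in L^2(\mathbb R)$ satisfy $\dot\theta=\sigma y+h$, and let $a=\sigma^{\rm T}\theta$. Then

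$$
\|p^{1/2}(\hat a+J\hat y)\|\le\|\chi\rho^{-1/2}\hat y\|+\frac{\sup p^{1/2}}{\omega_1-\Omega}\,\|\mathbf 1_{|\omega|\ge\omega_1-\Omega}\,\hat h\|.\tag{11}
$$

*Proof.* Write $\sigma(t+jv)=\sigma_1+j\sigma_2$ with $\sigma_1,\sigma_2$ real. The identity $\sigma^{\rm T}\sigma=1$ extends to complex arguments, so $|\sigma_1|^2-|\sigma_2|^2=1$. Applying (10) to the component of $\sigma$ along each fixed unit vector gives $|\sigma_1|\le\cosh\Omega v$ and $|\dot\sigma|\le\Omega$. Hence

$$
|\sigma(t+jv)|^2=2|\sigma_1|^2-1\le\cosh2\Omega v.
$$

Let $\hat g$ be smooth with compact support in $(\omega_1,\infty)$. Then $\sigma g$ has spectrum in $(\omega_1-\Omega,\infty)$. Parseval's identity on the line $\mathbb R+jv$ gives

$$
\int e^{-2v\omega}|\widehat{\sigma g}|^2d\omega\le\cosh(2\Omega v)\int e^{-2v\omega}|\hat g|^2d\omega.
$$

Multiply by $4v$ and integrate over $v>0$. If $\psi$ is the antiderivative of $\sigma g$ in $L^2$, the result is

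$$
\|\psi\|^2\le\int\frac{\rho}{(\omega^2-\Omega^2)^2}|\hat g|^2d\omega.\tag{12}
$$

The same argument applies to negative frequencies, and the two contributions to $\psi$ are orthogonal. Thus (12) holds for smooth $\hat g$ compactly supported in $|\omega|>\omega_1$.

Put $g_1=\sigma^{\rm T}\psi$, so that $\dot g_1-g=\dot\sigma^{\rm T}\psi$. Since $\sigma\perp\dot\sigma$ and $|\dot\sigma|\le\Omega$, Bessel's inequality gives, at each time,

$$
\Omega^2|g_1|^2+|\dot g_1-g|^2\le\Omega^2|\psi|^2.
$$

The integral of the left side is $\int(\rho|\hat g_1+J\hat g|^2+\Omega^2\rho^{-1}|\hat g|^2)\,d\omega$. Using (12), we obtain

$$
\int\rho\,|\hat g_1+J\hat g|^2d\omega\le\int_{|\omega|\ge\omega_1}\frac{|\hat g|^2}{p^\star}d\omega.\tag{13}
$$

Integration by parts gives $\langle a,g\rangle=\langle\theta,\dot\psi\rangle=-\langle y,g_1\rangle-\langle h,\psi\rangle$. Since $J$ is purely imaginary,

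$$
\langle\hat a+J\hat y,\hat g\rangle=-\langle\hat y,\hat g_1+J\hat g\rangle-\langle h,\psi\rangle.
$$

The function $\hat g_1+J\hat g$ vanishes where $\chi=0$, and $\|\psi\|\le\|g\|/(\omega_1-\Omega)$. Therefore (13) yields

$$
|\langle\hat a+J\hat y,\hat g\rangle|\le\|\chi\rho^{-1/2}\hat y\|\,\|\hat g/\sqrt{p^\star}\|+\frac{\|\mathbf 1_{|\omega|\ge\omega_1-\Omega}\hat h\|\,\|g\|}{\omega_1-\Omega}.
$$

By density this holds for all $\hat g\in L^2$ supported in $|\omega|\ge\omega_1$. Taking $\hat g=p(\hat a+J\hat y)$ proves (11). ∎

**Remark 2.** For the rotation with $\nu=\Omega$ and $h=0$, one has $p^\star|\hat a+J\hat y|^2=|\hat y|^2/\rho$ at every $|\omega|\ge\omega_1$. The weight $p^\star$ is thus sharp at all these frequencies simultaneously, which is why it can yield exact margins.

We say that $(k,\tau)$ *passes the test at bandwidth* $\Omega>0$ if there are $\Lambda>0$ and $\omega_1>\Omega$ such that

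$$
\frac{\omega^2+\Omega^2}{4\Omega^2}|N_\Omega(\omega)|^2+\operatorname{Re}N_\Omega(\omega)+\Lambda\operatorname{Re}Z(j\omega)>0\qquad(\omega\ge\omega_1),\tag{14}
$$

$$
\Lambda\operatorname{Re}Z(j\omega)>\frac{\Omega^2}{\omega^2+\Omega^2}\,\chi(\omega)\qquad(0\le\omega\le\omega_1).\tag{15}
$$

By continuity, it suffices to check (14) for $\omega>\Omega$ and (15) on $[0,\Omega]$ with $\chi=1$. We refer to this as taking $\omega_1=\Omega$. The first coefficient in (14) is at least $1/2$, so (14) follows from

$$
\tfrac12\big(|N_\Omega+1|^2-1\big)+\Lambda\operatorname{Re}Z>0.\tag{16}
$$

By (8), the point $(1,0)$ passes at every bandwidth, with $\Lambda$ large.

**Theorem 1.** Consider (1)–(3). Let $\Gamma$ be a compact continuous path in $\{k>0,\tau\ge0\}$ starting at $(1,0)$. Suppose each point of $\Gamma$ passes the test at some bandwidth not less than $\Omega$. Then, at each point of $\Gamma$, the loop is stable for every $\sigma\in\mathcal S_\Omega$. Moreover, for initial data of supremum norm at most one,

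$$
\sup_{t\ge0}|(\xi(t),\theta(t))|+\|\xi\|+\|a\|\le C,
$$

where $C$ is independent of $\sigma$ and of its dimension.

*Proof.* Add a forcing $f$ to the differential equations in (1), and replace the update law by $\dot\theta=\sigma y-\mu\theta+h_0$ with $0<\mu\le1$. Put $E=\|f\|+\|h_0\|$. We first estimate solutions in $H^1(\mathbb R)$ that vanish for $t\le0$.

We have $\hat y=Q\hat w+O(1/|\omega|)\hat f$, and $|Q(j\omega)|$ is comparable to $1/|\omega|$ for all $\omega\ne0$. Hence $\hat w=\hat y/Q+O(1)\hat f$. Recover $x$ from $w$, then $u_{\rm f}$ from the definition of $y$, and then $u_{\rm fl}$ and $a$. This gives

$$
|\hat a+Z\hat y|\le C|\hat f|,\qquad|\hat\xi|\le C(|\hat y|+|\hat f|).\tag{17}
$$

Fix a point of $\Gamma$. Since the classes $\mathcal S_\Omega$ increase with $\Omega$, we may take $\Omega$ to be the bandwidth at which this point passes. Set

$$
\Phi=p\,|Z-J|^2-\chi/\rho+\Lambda\Omega^{-2}\operatorname{Re}Z.
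$$

By (9), $Z-J=j\omega(\rho N_\Omega+2\Omega^2)/(\rho(\omega^2-\Omega^2))$. Thus, for $p=p^\star$ and $\omega\ge\omega_1$, the function $\Omega^2\Phi$ equals the left side of (14). Below $\omega_1$, it is bounded away from zero by (15). Because $|Z|$ grows linearly, we can take $p=\min(p^\star,p_0)$ with a large constant $p_0$ and obtain $\Phi\ge c(1+\omega^2)$. This bound persists for nearby $(k,\tau)$.

Apply Lemma 1 with $h=h_0-\mu\theta$. The part of $\theta$ at frequencies $|\omega|\ge\omega_1-\Omega$ has norm at most $(\|y\|+\|h_0\|)/(\omega_1-\Omega)$. Using (17) and squaring, we get

$$
\int\big(p|Z-J|^2-\chi/\rho\big)|\hat y|^2d\omega\le C(\mu\|y\|^2+E\|y\|+E^2).
$$

The energy identity $\langle a,y\rangle=\mu\|\theta\|^2-\langle h_0,\theta\rangle$ gives

$$
\int\operatorname{Re}Z\,|\hat y|^2d\omega\le|\langle h_0,\theta\rangle|+CE\|y\|.
$$

Add $\Lambda\Omega^{-2}$ times the second inequality to the first. For $\mu$ below some $\mu_0>0$, the lower bound on $\Phi$ and (17) give

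$$
\|\xi\|^2+\|a\|^2\le C\big(E^2+|\langle h_0,\theta\rangle|\big).\tag{18}
$$

By compactness, $\mu_0$ and $C$ can be chosen uniformly along $\Gamma$. They do not depend on $\sigma$.

Fix $\mu\in(0,\mu_0]$. Since $\mu\|\theta\|\le\|y\|+\|h_0\|$, (18) and the differential equations give $\|(\xi,\theta)\|_{H^1}\le C_\mu E$. Consider the map $(\xi,\theta)\mapsto(f,h_0)$ from $H^1$ to $L^2$, both restricted to functions that vanish for $t\le0$. It is uniformly bounded below along $\Gamma$. It is norm-continuous in $(k,\tau)$ because $\sigma$ and $\dot\sigma$ are bounded.

At $(1,0)$ this map is onto. Indeed, by (7), the function $V+\beta_3|\theta|^2$ proves exponential stability. A state absent from $V$, when $\beta_1=0$ or $\epsilon_1=0$, is the output of a stable filter and is not fed back. By the method of continuity, the map is onto at every point of $\Gamma$.

Now take an unforced solution with leakage $\mu$ and initial data of norm at most one. Multiply it by a smooth function equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The product solves the forced equations with forcing supported in $[0,1+\tau]$. By Gronwall's inequality, $E$ and $|\langle h_0,\theta\rangle|$ are bounded independently of $\mu$ and $\sigma$. By surjectivity and uniqueness of solutions, the product lies in $H^1$, so (18) applies. Letting $\mu\to0$ on finite intervals gives $\|\xi\|+\|a\|\le C$ for (1)–(2).

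Finally, $\frac{d}{dt}|\theta|^2=2ay$ bounds $\theta$. Since $\xi,\dot\xi\in L^2$, the state $\xi$ is bounded and tends to zero. Since $a\in L^2$ and $\dot a=y+\dot\sigma^{\rm T}\theta$ is bounded, $a$ also tends to zero. ∎

The next result describes the sense in which the margins of [1] carry over. Part (iii) is the classical high-frequency mechanism of [3], [4], included to show why a band limit is needed.

**Theorem 2.** Consider (1)–(3).

(i) Let $\Gamma$ be a compact continuous path from $(1,0)$ along which $N_0$ has no positive zero. Then there is $\Omega>0$ such that the loop is stable along $\Gamma$ for all $\sigma\in\mathcal S_\Omega$. In particular, $\tau^\star(\Omega)\to\tau_0$ as $\Omega\to0$.

(ii) Suppose that, at $(1,\tau_0)$, the function $N_0$ has exactly one positive zero $\omega_0$, and that
$$
\frac{d}{d\omega}\operatorname{Re}Z(j\omega)<0<\frac{d}{d\omega}\big(\omega\operatorname{Im}Z(j\omega)\big)\quad\text{at }\omega_0.
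$$
Then $\tau^\star(\Omega)=\tau_{\rm rot}(\Omega)$ for all sufficiently small $\Omega$.

(iii) Let $k=1$ and $\tau>0$, and let $\delta_l>0$ satisfy $\delta_l^{1/l}\to\infty$. Then some unit-norm basis with $|\sigma^{(l)}|\le\delta_l$ for all $l\ge1$ produces an exponentially growing solution.

*Proof.* (i) Choose $\omega_1$ so that $\operatorname{Re}Z\ge Z(0)/2$ on $[0,\omega_1]$ along $\Gamma$. For $\omega\ge\omega_1$, compactness and the growth of $Z$ give $|N_0|\ge c\omega^2$, while $|N_\Omega-N_0|\le C\Omega^2$. For small $\Omega$, the first term of (14) is therefore at least $c\omega^6/\Omega^2$, and the other terms are $O(\omega^2)$. The right side of (15) is $O(\Omega^2)$. So the test is passed for small $\Omega$, uniformly for $\Lambda$ in any compact subset of $(0,\infty)$. Theorem 1 applies.

(ii) Fix a small interval $I$ around $\omega_0$. For $\tau$ near $\tau_0$, the function $\operatorname{Re}Z$ has one simple zero $\tilde\omega$ in $I$, and each $N_\nu(\tilde\omega)$ is real.

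We first show that $N_0(\tilde\omega)>0$ for $\tau$ slightly below $\tau_0$. The function $n(s)=-1-sZ(s)$ satisfies $n(j\omega)=N_0(\omega)$. By hypothesis, its derivative $n_1$ at $s=j\omega_0$, $\tau=\tau_0$ has positive real part. Its nearby zero is
$$j\tilde\omega-N_0(\tilde\omega)/(n_1+o(1)).$$
By (i), the constant-basis loop is stable for $\tau<\tau_0$, so this zero has negative real part. Hence $N_0(\tilde\omega)>0$.

If also $\tau<\tau_{\rm rot}(\Omega)$, then $N_\nu(\tilde\omega)\ne0$ for all $\nu\in[0,\Omega]$, so $N_\Omega(\tilde\omega)>0$. Choose $\Lambda$ so that $\operatorname{Re}N_\Omega+\Lambda\operatorname{Re}Z$ is stationary at $\tilde\omega$. The sign hypotheses keep $\Lambda$ in a compact subset of $(0,\infty)$. On $I$,

$$
\operatorname{Re}N_\Omega+\Lambda\operatorname{Re}Z\ge N_\Omega(\tilde\omega)-C(\omega-\tilde\omega)^2,\qquad|\operatorname{Im}N_\Omega|\ge c|\omega-\tilde\omega|.
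$$

Thus (14) holds on $I$ for small $\Omega$. The argument of (i) covers frequencies outside $I$ and delays away from $\tau_0$. Every $\tau<\tau_{\rm rot}(\Omega)$ therefore passes the test, and Theorem 1 applies.

(iii) By (5), $\operatorname{Re}\zeta(j\nu)=-\nu\sin\nu\tau+O(1)$, so we can choose $\nu$ with $\operatorname{Re}Z(j\nu)<0$. Take
$$\sigma=(\sqrt{1-\varepsilon^2},\ \varepsilon\cos\nu t,\ \varepsilon\sin\nu t).$$
For $\operatorname{Re}s>0$, the signals $y=e^{st}$ and $\theta=\int_{-\infty}^t\sigma y$ give a solution if $(s^2+\nu^2)(1+sZ)=\varepsilon^2\nu^2$. The root of this equation near $j\nu$ has real part

$$
-\frac{\varepsilon^2\nu^2\operatorname{Re}Z(j\nu)}{2|1+j\nu Z(j\nu)|^2}+O(\varepsilon^4).
$$

For small $\varepsilon$ this is positive, and $|\sigma^{(l)}|=\varepsilon\nu^l\le\delta_l$ for all $l\ge1$. ∎

**Remark 3.** The sign hypotheses in (ii) say that the gain and the phase of the learning loop $1/(sZ)$ both have negative slope at crossover.

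From now on $k=1$. Large bandwidths and fast adaptation both force small delays, so we next describe $\zeta$ as $\tau\to0$.

**Lemma 2.** For small $\tau>0$, the function $\operatorname{Re}\zeta(j\omega)$ has a first positive zero $\omega_\tau$. It is continuous in $\tau$, and $\tau\omega_\tau^2\to\kappa$ as $\tau\to0$. Put

$$
z=\omega^2/\omega_\tau^2,\qquad\mathcal R(z)=\operatorname{Re}\zeta(j\omega)/\kappa,\qquad\mathcal I(z)=\operatorname{Im}\zeta(j\omega)/\omega.
$$

As $\tau\to0$, and independently of $\beta_3$:

- $\mathcal R\to1-z$ and $\mathcal I\to1$ in $C^2$ on compact subsets of $(0,\infty)$;
- $\mathcal R\ge\eta-z-o(1)(1+z)$ uniformly for $z\ge0$;
- $|\zeta(j\omega)|/\omega\to1$ uniformly for $z\ge1/2$.

*Proof.* Put $\omega=v\sqrt{\kappa/\tau}$. By (5), $\zeta(j\omega)-j\omega\to\kappa(1-v^2)$ uniformly on complex neighborhoods of compact subsets of $v>0$. Hence all derivatives in $v$ converge too. For real $\omega\ge0$, (5) and (8) give

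$$
\operatorname{Re}\zeta\ge\kappa\eta-\tau\omega(\omega+C),\qquad\zeta=j\omega e^{j\omega\tau}+O(1).
$$

The inequality excludes zeros at small $v$, so the first zero is simple and lies at $v=1+o(1)$. The three estimates follow by rescaling. ∎

Define

$$
W_\tau=\omega_\tau^2-\frac{\omega_\tau}{\operatorname{Im}Z(j\omega_\tau)}=\omega_\tau^2-\frac{m}{\mathcal I(1)}.\tag{19}
$$

By (9), $N_\nu(\omega_\tau)=0$ exactly when $\nu^2=W_\tau$.

**Lemma 3.** For each $\delta\in(0,1)$ there is $\tau_1>0$, independent of $\beta_3$ and $\Omega$, with the following property. Let $0<\tau\le\tau_1$ and $b=\Omega^2/\omega_\tau^2>0$. Then $(1,\tau)$ passes the test at bandwidth $\Omega$ in each of these cases:

(A) $\Omega^2<W_\tau$ and $b\ge1-\eta+\delta$;

(B) $\Omega^2<W_\tau$ and $b\le1/6$;

(C) $4(\Omega^2+m)\le(1-\delta)\omega_\tau^2$.

*Proof.* Write $\Lambda\operatorname{Re}Z=\lambda\mathcal R$, so that (15) reads $\lambda\mathcal R>\chi b/(z+b)$. We always take $\omega_1<\omega_\tau$, so (15) is automatic where $\chi=0$. All $o(1)$ terms below are uniform in $b$ and $m$.

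*Condition (16) in cases (A) and (B).* The inequality $\Omega^2<W_\tau$ says that $m<\omega_\tau^2(1-b)\mathcal I(1)$. Hence $b<1$ and, for $z>b$,

$$
|N_\Omega+1|>\frac{(z-b)\,|\zeta|/\omega}{(1-b)\mathcal I(1)}\ge|\ell(z)|,\qquad\ell(z)\triangleq\frac{(z-b)\mathcal I(z)}{(1-b)\mathcal I(1)}.
$$

Choose $\lambda=-\ell'(1)/\mathcal R'(1)=(1+o(1))/(1-b)$, and put $z_0=\min(\delta/4,1/500)$. The function $\ell-1+\lambda\mathcal R$ and its derivative vanish at $z=1$. Its second derivative on $[z_0,4]$ is $o(1)/(1-b)$. On that interval,

$$
\tfrac12(\ell^2-1)+\lambda\mathcal R=\tfrac12(\ell-1)^2+(\ell-1+\lambda\mathcal R)\ge(z-1)^2\Big[\frac{1-o(1)}{2(1-b)^2}-\frac{o(1)}{1-b}\Big]\ge0.
$$

For $z\ge4$, put $L=(z-b)/(1-b)$. Then $L\ge4$ and $L\ge3z/(4(1-b))$, so

$$
\tfrac12(|N_\Omega+1|^2-1)\ge\big(\tfrac{15}{32}-o(1)\big)L^2\ge\big(\tfrac{45}{32}-o(1)\big)\frac z{1-b},\qquad\lambda\mathcal R\ge-(1+o(1))\frac z{1-b}.\tag{20}
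$$

Thus (16) holds whenever $z>b$ and $z\ge z_0$.

*Condition (15) in case (A).* Take $\omega_1=\Omega$, and note that $b\ge\delta$. For $z\le z_0$,
$$\lambda\mathcal R\ge\frac{\eta-\delta/4-o(1)}{\eta-\delta}>1.$$
For $z_0\le z\le b$, we have $\lambda\mathcal R=(1+o(1))(1-z)/(1-b)$. The function $(1-z)(z+b)/(b(1-b))$ is concave in $z$. It equals $1/(1-b)\ge1+\delta$ at $z=0$ and equals $2$ at $z=b$. It is therefore at least $1+\delta$ on $[0,b]$, which gives (15).

*Condition (15) in case (B).* Take $\omega_1^2=3\omega_\tau^2/4$. Then $\chi=0$ for $z\le z_0$, because $(\sqrt{3/4}-2/\sqrt6)^2>1/500$. For $z_0\le z\le3/4$,

$$
\frac{1-z}{1-b}-\frac b{z+b}=\frac{z(1-b-z)+b^2}{(1-b)(z+b)}\ge\frac{z_0}{12},
$$

which gives (15).

*Case (C).* Put $\bar m=1/4-b$, so that $\bar m\ge m/\omega_\tau^2+\delta/4$. Take $\lambda=1/\bar m$ and $\omega_1^2=z_1\omega_\tau^2$, where $z_1=1-2\bar m\ge1/2$. Since $z_1-4b=2\bar m\ge\delta/2$, we have $\chi=0$ for $z<\delta^2/16$. For $\delta^2/16\le z\le z_1$, we have $\lambda\mathcal R\ge2-o(1)$. This proves (15).

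For $z\ge z_1$, we have $|N_\Omega+1|\ge(1-o(1))(z-b)/\bar m$. On $[z_1,4]$, use $(X^2-1)/2\ge X-1$. Then $\bar m$ times the left side of (16) is at least
$$(z-b)-\bar m+(1-z)-o(1)=3/4-o(1).$$
For $z\ge4$, (20) holds with $\bar m$ in place of $1-b$. ∎

We can now compute the worst-case margin.

**Theorem 3.** Consider (1)–(3), and let $\bar\tau$ be the least positive solution of $W_\tau=\Omega^2$. This solution exists, and

$$
\tau^\star(\Omega)=\tau_{\rm rot}(\Omega)=\bar\tau,
$$

in each of the following cases:

(i) for any fixed design and all sufficiently large $\Omega$, in which case $\Omega^2\tau^\star(\Omega)\to\kappa$ as $\Omega\to\infty$;

(ii) for every $\Omega>0$, if $\eta>5/6$ and $\beta_3$ is below a threshold independent of $\Omega$.

*Proof.* The function $W_\tau$ is continuous on $(0,\tau_1]$ and tends to infinity as $\tau\to0$. If $\Omega^2+m$ is large, then $W_{\tau_1}<\Omega^2$. Hence $\bar\tau\in(0,\tau_1)$ exists, and $\Omega^2<W_\tau$ for $\tau<\bar\tau$. By (19) and Lemma 2,

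$$
\tau^\star\le\tau_{\rm rot}\le\bar\tau,\qquad(\Omega^2+m)\,\bar\tau\to\kappa\quad\text{as }\Omega^2+m\to\infty.\tag{21}
$$

By Theorem 1, it remains to show that every $\tau\in(0,\bar\tau)$ passes the test at some bandwidth not less than $\Omega$.

In case (i), take $\delta=\eta/2$. Since $m$ is fixed, we may first decrease $\tau_1$ so that $W_\tau>(1-\eta/2)\omega_\tau^2$ on $(0,\tau_1]$. Case (A) of Lemma 3 then applies at the bandwidth $\max(\Omega,\omega_\tau\sqrt{1-\eta/2})$.

In case (ii), take $\delta=\eta-5/6$. Cases (A) and (B) then cover every value of $b$, and $m\to\infty$ as $\beta_3\to0$. ∎

**Remark 4.** By Remark 1, $\eta>5/6$ holds when $\epsilon_1<1/5$ and $\beta_1$ is small. This includes the standard law with small $\beta_1$. By (6), $\kappa$ exceeds $\alpha$, grows linearly with $\epsilon_1$, and does not depend on $\epsilon_2$ or $\beta_3$. In contrast, the constant-basis margin in the examples of [1] decreases with $\alpha$ and saturates in $\epsilon_1$.

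Our last theorem shows that the condition on $\eta$ in Theorem 3(ii) cannot simply be dropped, and it measures the loss exactly.

**Theorem 4.** Consider (1)–(3), with all parameters other than $\epsilon_1$ and $\beta_3$ fixed. Let

$$
\Upsilon(\epsilon_1,\beta_3)=\inf_{\Omega>0}\frac{\tau^\star(\Omega)}{\tau_{\rm rot}(\Omega)}.
$$

Then

$$
\liminf_{\beta_3\to0}\Upsilon\ge\frac14\quad\text{for every }\epsilon_1\ge0,\qquad\lim_{\epsilon_1\to\infty}\ \limsup_{\beta_3\to0}\Upsilon=\frac14.
$$

*Proof.* Fix $\epsilon_1$ and let $m\to\infty$. Suppose $N_\nu(\omega)=0$ for some $\nu\le\Omega$ and $\tau\le\bar\tau$. Then $\operatorname{Re}\zeta(j\omega)=0$, so $\tau>0$ and $\omega\ge\omega_\tau$. Also $|\omega^2-\nu^2|=m\omega/|\zeta|=m(1+o(1))$. Hence $\omega_\tau^2\le(1+o(1))(\Omega^2+m)$. Together with (21), this gives

$$
\tau_{\rm rot}(\Omega)=(1+o(1))\frac{\kappa}{\Omega^2+m}\quad\text{uniformly in }\Omega.\tag{22}
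$$

For any small $\delta>0$ and all large $m$, Lemma 3(C) and Theorem 1 give $\tau^\star(\Omega)\ge(1-2\delta)\kappa/(4(\Omega^2+m))$. This proves the first assertion.

For the second, we construct a growing solution. Fix $\delta\in(0,1/4)$, put $\varphi=1/2+\delta$, and let

$$
\bar\sigma(t)=(\cos\varphi t\cos\delta t,\ \cos\varphi t\sin\delta t,\ \sin\varphi t)\in\mathcal S_{1/2+2\delta}.
$$

Let $D=d/dt$. We work with real functions $v$ of period $\pi/\varphi$, using the mean-square inner product. For $\varepsilon>0$, the adaptive law with basis $\bar\sigma$, integrated from $-\infty$, maps $e^{\varepsilon t}v$ to $e^{\varepsilon t}\mathcal K_\varepsilon v$, where

$$
\mathcal K_\varepsilon=\cos\varphi t\;\frac{D+\varepsilon}{(D+\varepsilon)^2+\delta^2}\;\cos\varphi t+\sin\varphi t\;\frac1{D+\varepsilon}\;\sin\varphi t.
$$

The middle factors act only on odd harmonics of $\varphi$. There, their symbols have nonnegative real part and modulus at most $2$. Thus $\mathcal K_\varepsilon$ is norm-continuous for $\varepsilon\ge0$, with $\|\mathcal K_\varepsilon\|\le2$ and $\langle\mathcal K_\varepsilon v,v\rangle\ge0$. The operator $\mathcal K_0$ is skew-adjoint, and

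$$
\mathcal K_01=\frac{\delta^2}{2\varphi(\varphi^2-\delta^2)}\sin2\varphi t.\tag{23}
$$

Define $\nu$ by $m=\delta\nu^2$, and take $\sigma(t)=\bar\sigma(\nu t)$ and $\tau=\kappa/\nu^2$. For real $s>0$, (4) shows that $y=e^{st}v(\nu t)$ gives a solution of the loop if

$$
\mathcal Tv\triangleq\nu^{-1}\zeta(s+\nu D)v+\delta\mathcal K_{s/\nu}v=0.
$$

Let $s$ range over a fixed interval $[0,s_1]$, to be chosen below. On the harmonic $e^{2jl\varphi t}$ with $l\ne0$, the symbol $\nu^{-1}\zeta(s+2jl\varphi\nu)$ tends to $2jl\varphi$ as $\nu\to\infty$. By (5), its modulus is at least $2\varphi|l|-C/\nu\ge|l|$ for large $\nu$.

Since $\delta\|\mathcal K_{s/\nu}\|<1/2$, a Neumann series gives a unique periodic $v\in H^1$ with mean $1$ for which $\mathcal Tv$ is constant. This $v$ is real and continuous in $s$. By the symbol bound and dominated convergence, it converges in $H^1$ as $\nu\to\infty$ to the function $v^0$ with mean $1$ for which $(D+\delta\mathcal K_0)v^0$ is constant. The limit depends only on $\delta$, and it is nonconstant by (23). Its Fourier coefficients therefore satisfy

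$$
\Delta\triangleq\sum_{l\ne0}(4l^2\varphi^2-1)|v^0_l|^2>0.
$$

Since $v$ has mean $1$, the constant $\nu\mathcal Tv$ equals

$$
\mathcal E(s)=\nu\langle\mathcal Tv,v\rangle=\sum_l\operatorname{Re}\zeta(s+2jl\varphi\nu)\,|v_l|^2+\delta\nu\langle\mathcal K_{s/\nu}v,v\rangle.
$$

By (5), the real parts in this sum are bounded in modulus by $C(1+l^2)$. They tend to $s+\kappa(1-4l^2\varphi^2)$ for $l\ne0$, and to $\zeta_0(s)$ for $l=0$. The last term is nonnegative and vanishes at $s=0$. Hence, as $\nu\to\infty$,

$$
\mathcal E(0)\to\zeta_0(0)-\kappa\Delta,\qquad\liminf\mathcal E(s_1)\ge\zeta_0(s_1)-\kappa\Delta.
$$

The value $\zeta_0(0)=\alpha+\beta_1B^{\rm T}PB/(\alpha\beta_2)$ does not depend on $\epsilon_1$, whereas $\kappa\to\infty$ with $\epsilon_1$. So the first limit is negative for every sufficiently large $\epsilon_1$. For such an $\epsilon_1$, choose $s_1$ with $\zeta_0(s_1)>\kappa\Delta$.

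For all large $\nu$, the continuous function $\mathcal E$ then has a zero in $(0,s_1)$, and the loop has an exponentially growing solution. Thus $\tau^\star(\Omega)\le\kappa/\nu^2$ at $\Omega=(1/2+2\delta)\nu$. By (22),

$$
\limsup_{\beta_3\to0}\Upsilon\le(1/2+2\delta)^2+\delta
$$

for all sufficiently large $\epsilon_1$. Since $\delta$ is arbitrary, the second assertion follows. ∎

**Remark 5.** By (23), the basis $\bar\sigma$ converts a constant learning signal into an oscillation at almost twice its bandwidth. A rotation cannot do this, because it makes the adaptive law time-invariant. At the doubled frequency the delay supplies energy at a rate proportional to $\kappa$, while the dissipation at zero frequency is only $\zeta_0(0)$. The margin scales as the inverse square of frequency, which explains the factor four.

## IV. Illustrative Numerical Examples

In the first example, we use the double integrator of [1], with $K_1=[0.16,\ 0.57]$, $R=I$, $\beta_1=0.1$, $\beta_2=3$, and $\beta_3=1$. Here $PB\approx[3.125,\ 6.360]^{\rm T}$, and (3) holds for $\alpha\ge1$. Table I lists the constant $\kappa$ of Theorem 3(i).

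**Table I.** Values of $\kappa=\lim_{\Omega\to\infty}\Omega^2\tau^\star(\Omega)$.

| Fixed-gain law | $\alpha=1$ | $\alpha=5$ | $\alpha=10$ |
|---|---|---|---|
| Standard ($\epsilon_1=0$) | 1.01 | 5.00 | 10.00 |
| Filtered ($\epsilon_1=3$, $\epsilon_2=10$) | 3.49 | 19.87 | 39.94 |

For $\alpha=10$, the constant-basis delay margins reported in [1] are $0.0294$ for the standard law and $0.0814$ for the filtered law. A rotation with $\nu=100$ reduces them to about $9.7\times10^{-4}$ and $3.6\times10^{-3}$. These are upper bounds for $\tau^\star(100)$, since we have not computed the threshold of Theorem 3(i) for these designs.

In the second example, we verify the test explicitly at every bandwidth. Let $A$ be Hurwitz, let $K_1=0$ and $\beta_1=\epsilon_1=0$, and suppose $\beta_2/\beta_3\ge3$. Then $\zeta=\alpha+se^{s\tau}$ and $m\ge3\alpha^2$. We claim that, for every $\Omega>0$,

$$
\tau^\star(\Omega)=\frac{\arcsin(\alpha/\omega_{\rm c})}{\omega_{\rm c}},\qquad\text{where}\quad(\omega_{\rm c}^2-\Omega^2)\sqrt{1-\alpha^2/\omega_{\rm c}^2}=m,\quad\omega_{\rm c}>\max(\alpha,\Omega).\tag{24}
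$$

At this delay $N_\Omega(\omega_{\rm c})=0$, so it suffices to show that each smaller positive delay passes the test. For such a delay, put $\phi=\omega_\tau\tau$, and define $z$ and $b$ as before. Then $\omega_\tau\sin\phi=\alpha$ and $(\omega_\tau^2-\Omega^2)\cos\phi>m$. It follows that $\cos\phi>3\sin^2\phi$, so $\phi<0.5603$ and $\vartheta\triangleq\phi\tan\phi<0.352$.

The function $X\mapsto\sqrt X\sin\sqrt X$ lies below its tangent at $X=\phi^2$. Indeed, its derivative decreases on $[0,\pi^2]$, exceeds $0.84$ at $\phi^2$, and is below $0.66$ beyond $\pi^2$. Consequently,

$$
\operatorname{Re}\zeta\ge\tfrac\alpha2(1+\phi\cot\phi)(1-z).
$$

Since $|\zeta|^2=\omega^2-\alpha^2+2\alpha\operatorname{Re}\zeta$, we obtain, for $z>b$,

$$
|N_\Omega+1|^2>\frac{(z-b)^2(1-\vartheta+\vartheta/z)}{(1-b)^2}\ge1+2\gamma(z-1),\qquad\gamma\triangleq\frac1{1-b}-\frac\vartheta2.
$$

The last step uses convexity in $z$. Choose $\Lambda$ so that the bound on $\operatorname{Re}\zeta$ reads $\Lambda\operatorname{Re}Z\ge\gamma(1-z)$. Then (16) holds. For (15), it suffices that $\gamma(1-z)(z+b)>b$ wherever $\chi=1$ and $\omega\le\omega_1$. By concavity, only endpoints need checking.

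- If $b\ge0.15$, take $\omega_1=\Omega$. The endpoint conditions are $\gamma>1$ and $2\gamma(1-b)>1$, and both hold.
- If $b<0.15$, take $\omega_1^2=0.8\,\omega_\tau^2$. The relevant values of $z$ lie in $[0.014,0.8]$, and $\gamma\ge0.824+b$. The endpoint conditions follow from $0.986(0.824+b)(0.014+b)>b$ and $0.2(0.824+b)(0.8+b)>b$, both valid on $[0,0.15]$.

Theorem 1 now proves (24). Table II evaluates it at the gains $\alpha=10$, $\beta_2=3$, $\beta_3=1$ of [1].

**Table II.** Worst-case delay margin (24) over all bases in $\mathcal S_\Omega$.

| $\Omega$ | 0 | 10 | 30 | 100 |
|---|---|---|---|---|
| $\tau^\star(\Omega)$ | 0.0298 | 0.0236 | 0.00836 | 0.000972 |

## V. Conclusion

For single-input symbiotic control without leakage and under (3), the constant-basis margins are the zero-bandwidth limit of the margins for exogenous unit-norm bases. Rotating bases give the exact worst-case delay margin at large bandwidths, at small bandwidths under a crossover condition, and at all bandwidths when $\eta>5/6$ and adaptation is fast. The low-pass filter increases the high-bandwidth margin. Under fast adaptation, however, a large filter gain allows other bases to destabilize the loop at delays approaching one quarter of the rotation margin, and this fraction is sharp. The best threshold for $\eta$, the exact margin outside these regimes, and extensions to multiple inputs and state-dependent bases remain open.
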